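# The Cost of Fairness without the Bayes Regressor: Wasserstein-Barycenters from Repeated Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The least classification error attainable under demographic parity (DP) is known to be the value of a Wasserstein-barycenter problem. That problem is posed on the output distributions of the Bayes regressor, which are not observed. We prove that these distributions may be replaced by any others that explain the joint law of $t$ independent labels of one input. The value changes by $O(1/t)$ and the barycenter remains $O(1/t)$-optimal, with constants independent of the numbers of classes and groups. This order is tight, even when the Bayes error is known. Given $n\ge k$ inputs per group in a $k$-class problem, we find a barycenter whose expected excess error is of order
$$\frac1t+\frac1{\sqrt{t\log(en/k)}}+\sqrt{\frac kn}.$$
For a fixed number of groups, this is minimax optimal jointly in $n$, $k$ and $t$. The main tool is a Jackson theorem on the probability simplex with no dependence on the dimension and no logarithmic loss.

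## 1 Introduction

When a fair classifier performs poorly, the cause may be the model or the fairness constraint itself. To tell the two apart, one needs the least error that any fair classifier can achieve.

For demographic parity, Xian et al. (2022, Theorem 1) determined this quantity for any number of classes and groups. Let $r_a^*$ be the distribution of the true class-probability vector in group $a$, and let $w_a$ be the weight of the group. The minimum fair error is
$$\min_{q}\ \sum_a \frac{w_a}{2}W_1(r_a^*,q),\tag{1}$$
where $q$ ranges over distributions on the vertices of the simplex and $W_1$ uses the $\ell_1$ metric. A minimizer, called a barycenter, gives the proportions in which an optimal fair classifier assigns the classes.

Formula (1) requires the $r_a^*$. Data provide labels instead, sometimes several per input from independent annotators. The joint law of $t$ such labels determines only the moments of $r_a^*$ up to degree $t$. With many classes, distributions sharing these moments can be at constant $W_1$ distance, so the continuity of (1) in $W_1$ gives no useful guarantee. We show that the characterization holds nonetheless, up to a small error:

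1. Formula (1) is accurate to $C/t$ for **any** distributions with the correct moments up to degree $t$, where $C$ is an absolute constant. Their barycenter is $C/t$-optimal for the true problem. The same holds for every constraint on the group-wise output distributions, and the order $1/t$ is tight (Theorem 1).
2. Every function on the simplex that is 1-Lipschitz in $\ell_\infty$ is within $C/t$ of a polynomial of degree $t$, in every dimension (Lemma 2). Hence $t$ labels determine the whole set of attainable confusion matrices up to $C/t$ (Corollary 3).
3. We give a finite-sample procedure for the value and the barycenter (Theorem 4). Its barycenter is minimax optimal in the numbers of inputs, classes and labels simultaneously (Theorem 5).

We make no smoothness, margin or continuity assumption. The results are information-theoretic, and we do not claim that the procedure is computationally efficient.

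**Table 1:** Worst-case accuracy of the barycenter characterization with unlimited inputs.

| Distributions used in (1) | Classes | Error |
|---|---|---|
| The true $r_a^*$ (Xian et al., 2022) | any $k$ | $0$ |
| Laws of the average of $t$ labels (cf. Ushio et al., 2026) | any $k$ | $\Theta(1/\sqrt t)$ |
| Matching $t$ moments (via Tian et al., 2017) | $k=2$ | $O(1/t)$ |
| Matching $t$ moments (Theorem 1) | any $k$ | $\Theta(1/t)$, uniformly in $k$ |

### 1.1 Related Work

Barycenters describe the cost of DP in regression (Le Gouic et al., 2020; Chzhen et al., 2020) and in classification (Zhao and Gordon, 2022; Gaucher et al., 2023; Xian et al., 2022). Formula (1) was extended to approximate DP by Xian et al. (2023). Xian and Zhao (2024) treat other criteria and attribute-blind classifiers; see also Zhang et al. (2026). These characterizations are stated in terms of the true conditional probabilities, and their plug-in guarantees pay for the error of a learned predictor.

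Sharma et al. (2026) estimate the trade-off without a model, for two classes and two groups, from exact class probabilities with bounded densities. Without a fairness constraint, Ishida et al. (2023) and Ushio et al. (2026) estimate the binary Bayes error from averages of $t$ labels, with worst-case bias of order $1/\sqrt t$.

The closest statistical results concern mixtures of binomials. Tian et al. (2017) recover the mixing distribution in $W_1$ at rate $1/t$ when $t=O(\log n)$. Vinayak et al. (2019) obtain $1/\sqrt{t\log n}$ for larger $t$, up to roughly $n^{2/9}$. For $k=2$, these results and (1) already yield our upper bounds in those ranges. Guarantees in $W_1$ for more classes depend on the dimension (Li et al., 2015; Ahdritz et al., 2025), and the example in Section 3 shows that they must. Our contribution is the sharp answer for arbitrary $k$.

## 2 Preliminaries

A problem $\mu$ is a law of an input $X$, a group $A\in[m]$ and a one-hot label $Y\in\mathcal Y=\{e_1,\dots,e_k\}$, with $k\ge2$. Let $\Delta_k$ be the probability simplex and $\mathcal Q_k$ the set of distributions on $\mathcal Y$, viewed as vectors. The Bayes regressor is $f^*(x,a)=\mathbb E[Y\mid X=x,A=a]$, and $r_a^*$ is the law of $f^*(X,a)$ given $A=a$. The letters $C,c$ denote positive absolute constants whose values may change.

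Classifiers may be randomized and may use the group. For weights $w\in\Delta_m$, the error is $\sum_aw_a\mathbb P(h(X,a)\ne Y\mid A=a)$.

**Definition 1 (Fairness Constraint).** Let $\mathcal C\subseteq\mathcal Q_k^m$ be nonempty and closed. A classifier is $\mathcal C$-fair if its group-wise output distributions $\mathbf q=(q_1,\dots,q_m)$ lie in $\mathcal C$. The least error of such a classifier is $\mathrm{Err}^*_{\mathcal C}$.

Exact DP is the case $\mathcal C=\{q_1=\dots=q_m\}$, for which we drop the subscript. Approximate DP, in additive or ratio form, is also covered.

**Optimal Transport.** For distributions $\mathbf r=(r_1,\dots,r_m)$ on $\Delta_k$, put
$$B(\mathbf r,\mathbf q)=\sum_a\frac{w_a}2W_1(r_a,q_a).$$
We use the following result of Xian et al. (2022, Lemma 2 and Theorem 3). The least error on group $a$ among classifiers with output distribution $q$ is $\frac12W_1(r_a^*,q)$, and it is attained by composing $f^*$ with an optimal transport. Therefore $\mathrm{Err}^*_{\mathcal C}=\min_{\mathbf q\in\mathcal C}B(\mathbf r^*,\mathbf q)$. The excess error from committing to $\mathbf q\in\mathcal C$ is
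$$\mathrm{Reg}_{\mathcal C}(\mathbf q)=B(\mathbf r^*,\mathbf q)-\mathrm{Err}^*_{\mathcal C}.$$

Since $\frac12\|s-e_y\|_1=1-s_y$ on $\Delta_k$, Kantorovich duality gives
$$\frac12W_1(r,q)=\max_{\psi\in[-1,0]^k}\Big\{1+\langle\psi,q\rangle-\int\phi_\psi\,dr\Big\},\qquad \phi_\psi(s)=\max_{y\in[k]}(s_y+\psi_y).\tag{2}$$
To justify the range of $\psi$, shift it so that its largest coordinate is $0$. Raising any coordinate below $-1$ to $-1$ then leaves $\phi_\psi$ unchanged on $\Delta_k$ and does not decrease the objective.

Let $\mathcal L$ be the set of functions $\mathbb R^k\to[-1,1]$ that are 1-Lipschitz in $\ell_\infty$. We extend $\phi_\psi$ to $\mathbb R^k$ by clipping each coordinate of its argument to $[0,1]$. For $\psi,\psi'\in[-1,0]^k$ we then have $\phi_\psi\in\mathcal L$ and $\|\phi_\psi-\phi_{\psi'}\|_\infty\le\|\psi-\psi'\|_\infty$.

## 3 The Barycenter Problem with Finitely Many Labels

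**Definitions.** Write $\mathbb E_s$ for expectation over a tuple $\mathbf Y=(Y_1,\dots,Y_t)$ of independent labels with class probabilities $s$. The *$t$-label law* of a distribution $r$ on $\Delta_k$ is
$$\Lambda_t(r)=\int s^{\otimes t}\,dr(s).$$
Thus $\Lambda_t(r_a^*)$ is the law of $t$ conditionally independent labels of a random input from group $a$. Since the coordinates of $s$ sum to one, two distributions have the same $t$-label law exactly when their moments agree up to degree $t$.

**Theorem 1 (Minimum Cost of Fairness from $t$ Labels).** *Let $t\ge1$.*

*(i) Suppose $\Lambda_t(r_a)=\Lambda_t(r_a^*)$ for all $a\in[m]$. For all weights $w$ and all constraints $\mathcal C$,*
$$\Big|\mathrm{Err}^*_{\mathcal C}-\min_{\mathbf q\in\mathcal C}\sum_a\frac{w_a}2W_1(r_a,q_a)\Big|\le\frac Ct,$$
*and every minimizer $\mathbf q$ satisfies $\mathrm{Reg}_{\mathcal C}(\mathbf q)\le C/t$.*

*(ii) For all $k,m\ge2$ and uniform weights, there are two problems with the same $t$-label law and the same Bayes error in every group, whose minimum errors under exact DP differ by at least $1/(96t)$.*

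**Remarks.** Formula (1) is the limiting case in which all moments agree. Taking $\mathcal C=\mathcal Q_k^m$ gives the Bayes error, so both parts also apply to the excess cost of fairness. Part (ii) shows that the constraint creates uncertainty of its own, which knowledge of the Bayes error does not remove.

Averaging the labels does not achieve this accuracy. If $f^*\equiv(\frac12,\frac12)$, the minimum fair error is $\frac12$. Substituting the law of the average label in (1) gives
$$\tfrac12-\mathbb E\big|\mathrm{Bin}(t,\tfrac12)/t-\tfrac12\big|=\tfrac12-\Theta(t^{-1/2}).$$
Nor does part (i) follow from closeness of $r_a$ and $r_a^*$ in $W_1$.

**Example.** Let $p\ge2t$ be prime, and identify $k=p^2$ classes with $\mathbb F_p^2$. Draw a uniformly random polynomial $g$ of degree less than $t$. Let $r$ be the law of the uniform probability vector on the graph of $g$, and define $r'$ likewise from $g+x^t$. In both cases the values at any $t$ distinct points are independent and uniform, so $\Lambda_t(r)=\Lambda_t(r')$. A graph of the first kind shares at most $t$ points with any graph of the second kind. Hence $W_1(r,r')\ge2(1-t/p)\ge1$.

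**Proof Sketch.** Although (1) uses the $\ell_1$ metric, its dual potentials are Lipschitz in $\ell_\infty$. The next lemma estimates every such function from $t$ labels with bias $O(1/t)$. Its parameter $d$ trades bias for variance, which is needed in Section 4.

**Lemma 2 (Dimension-Free Jackson Theorem).** *For every real $d\in[1,t]$, there are a linear map $\mathcal D$ from bounded continuous functions on $\mathbb R^k$ to real functions on $\mathcal Y^t$, and a function $H:\mathcal Y^t\to[0,\infty)$, such that for all $F\in\mathcal L$, $s\in\Delta_k$ and $\mathbf y\in\mathcal Y^t$:*

*(a)* $|\mathbb E_s\mathcal DF(\mathbf Y)-F(s)|\le C/d$;

*(b)* $|\mathcal DF(\mathbf y)|\le H(\mathbf y)\|F\|_\infty^{1/2}$;

*(c)* $(\mathbb E_sH(\mathbf Y)^2)^{1/2}\le C\big(1+d^{-1/2}e^{10d^2/t}\big)$.

The expectation in (a) is a polynomial of degree at most $t$ in $s$. To construct it, we smooth $F$ with a kernel supported on a small cube. Compact support avoids the logarithm that a maximum over many coordinates would otherwise cost. The square root of the kernel centered at $s$ is a superposition of plane waves in $s$. Their frequencies are unbounded, but the coordinates with large frequencies carry little of the mass of $s$ on average, so few labels need to be spent on them. The full proof is in Appendix A, together with the proof of Theorem 1(ii).

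*Proof of Theorem 1(i).* Take $d=t$. For $F\in\mathcal L$, the integral of $s\mapsto\mathbb E_s\mathcal DF(\mathbf Y)$ against $r$ depends only on $\Lambda_t(r)$. Lemma 2(a) therefore gives
$$\Big|\int F\,dr_a-\int F\,dr_a^*\Big|\le\frac Ct.\tag{3}$$
Applying this to each $\phi_\psi$ in (2) yields $\sup_{\mathbf q}|B(\mathbf r,\mathbf q)-B(\mathbf r^*,\mathbf q)|\le C/t$. The minima over $\mathcal C$ differ by at most this supremum, and a minimizer of $B(\mathbf r,\cdot)$ has regret at most twice it. ∎

### 3.1 Attainable Confusion Matrices

Criteria such as equalized odds depend on the confusion matrix $M^h_{yy'}=\mathbb P(Y=e_y,\ h(X,a)=e_{y'}\mid A=a)$ of each group. The set of attainable matrices is determined to the same accuracy.

**Corollary 3.** *Suppose $\Lambda_t(r_a)=\Lambda_t(r_a^*)$. There is a coupling of $S\sim r_a$ and $S^*\sim r_a^*$ with $\mathbb E\|S-S^*\|_\infty\le C/t$. For every classifier $h$, there is a coupling $(S,\hat Y)$ of $r_a$ with the output distribution of $h$ on group $a$ such that*
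$$\sum_{y'}\max_y\big|M^h_{yy'}-\mathbb E[S_y\mathbf 1\{\hat Y=e_{y'}\}]\big|\le\frac Ct.$$
*Conversely, every pair $(S,\hat Y)$ with $S\sim r_a$ is matched in this sense by a classifier.*

*Proof.* Up to an additive constant, every function on $\Delta_k$ that is 1-Lipschitz in $\ell_\infty$ extends to a member of $\mathcal L$. The first claim follows from (3) and Kantorovich–Rubinstein duality.

Glue this coupling to $(S^*,\hat Y)=(f^*(X,a),h(X,a))$. Since $M^h_{yy'}=\mathbb E[S^*_y\mathbf 1\{\hat Y=e_{y'}\}]$, the displayed sum is at most $\mathbb E\|S-S^*\|_\infty$. For the converse, glue along $S$, and let $h(x,a)$ sample from the law of $\hat Y$ given $S^*=f^*(x,a)$. ∎

## 4 Finite-Sample Estimates

Suppose that group $a$ supplies $n_a\ge k$ independent inputs with $t$ labels each. The label tuples $\mathbf Y_{a,1},\dots,\mathbf Y_{a,n_a}$ are then independent with law $\Lambda_t(r_a^*)$. Define
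$$\varepsilon(n)=\frac1t+\frac1{\sqrt{t\log(en/k)}}+\sqrt{\frac kn}.$$

### 4.1 Estimating the Value and the Barycenter

We replace each dual potential in (2) by its estimate from Lemma 2. The inputs themselves are not used.

**Algorithm 1: Barycenter from repeated labels**

1. For each $a$, let $\mathcal D_a$ be the map of Lemma 2 with $d=\min\big\{t,\sqrt{t(1+\frac1{40}\log(n_a/k))}\big\}$.
2. Form
$$\hat B(\mathbf q)=\sum_aw_a\max_{\psi\in[-1,0]^k}\Big\{1+\langle\psi,q_a\rangle-\frac1{n_a}\sum_{l=1}^{n_a}\mathcal D_a\phi_\psi(\mathbf Y_{a,l})\Big\}.$$
3. Return the minimum $\widehat{\mathrm{Err}}_{\mathcal C}$ of $\hat B$ over $\mathcal C$ and a minimizer $\hat{\mathbf q}_{\mathcal C}$.

**Theorem 4 (Finite-Sample Guarantee).** *The deviation $\mathcal E=\sup_{\mathbf q}|\hat B(\mathbf q)-B(\mathbf r^*,\mathbf q)|$ satisfies*
$$\mathbb E\,\mathcal E\le C\sum_aw_a\,\varepsilon(n_a).$$
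*Simultaneously for all constraints $\mathcal C$, we have $|\widehat{\mathrm{Err}}_{\mathcal C}-\mathrm{Err}^*_{\mathcal C}|\le\mathcal E$ and $\mathrm{Reg}_{\mathcal C}(\hat{\mathbf q}_{\mathcal C})\le2\mathcal E$.*

In particular, one sample estimates the entire trade-off curve for approximate DP.

### 4.2 Minimax Optimality

**Theorem 5 (Lower Bounds).** *Consider exact DP, input space $\mathbb N$, and $n_a=n\ge k$ for all $a$. Procedures may be randomized and may use the inputs.*

*(i) For all $m$ and $w$, every procedure that returns a common output distribution $\hat q\in\mathcal Q_k$ satisfies*
$$\sup_\mu\mathbb E\,\mathrm{Reg}(\hat q,\dots,\hat q)\ge c\,\varepsilon(mn).$$

*(ii) For two equally weighted groups, every estimator satisfies*
$$\sup_\mu\mathbb E|\widehat{\mathrm{Err}}-\mathrm{Err}^*|\ge c\Big(\frac1t+\frac1{\sqrt{t\log(en)}}+\frac1{\sqrt n}\Big).$$

For fixed $m$, the minimax regret of the barycenter is thus $\Theta(\varepsilon(n))$ throughout the range $n\ge k\ge2$, $t\ge1$. Reaching the limit $1/t$ requires $\log(en/k)$ to be at least of order $t$. For the value alone, Theorems 4 and 5(ii) match when $k$ is fixed; we do not claim the sharp dependence on $k$ there. Both theorems are proved in Appendix B.

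## 5 Further Related Work

**Estimation of Nonsmooth Functionals.** Estimating a polynomial approximation without bias, and proving lower bounds by matching moments, are established methods (Lepski et al., 1999; Cai and Low, 2011). A variance cost exponential in $d^2/t$ appears in one dimension in Vinayak et al. (2019). Our construction multiplies many such estimates, so it needs a version with no prefactor, which Lemma 6 supplies.

**Approximation and Quantum Estimation.** Squared kernels are classical in multivariate Jackson theorems (Newman and Shapiro, 1964). The idea of locating $s$ through a Fourier transform of the phases $e^{i\langle\omega,s\rangle}$ comes from quantum gradient estimation (Jordan, 2005). Van Apeldoorn (2021) used it to estimate a distribution to accuracy $\epsilon$ in $\ell_\infty$ with $\tilde O(1/\epsilon)$ queries. Through the polynomial method (Beals et al., 2001), that result suggests Lemma 2(a) up to logarithmic factors. Our proof removes the logarithms and controls the variance. It relies on no quantum result.

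## 6 Conclusion

The barycenter characterization of fair classification needs much less than the Bayes regressor. The law of $t$ labels determines the minimum fair error to within $\Theta(1/t)$ and yields a barycenter of that accuracy, however many classes there are. With finite samples, the number of classes affects the optimal regret only through $n/k$. An efficient implementation for large $k$ and the sharp dependence on the number of groups remain open.

## A Omitted Proofs from Section 3

We estimate in turn a scalar wave, a plane wave, a smoothing kernel and a Lipschitz function. Throughout, $i$ is the imaginary unit.

### A.1 Scalar Waves

**Lemma 6.** *Let $T\ge1$, and let $0\le d\le\tau$ be integers. There are complex polynomials $Q$ in one variable and $\tilde Q$ in $\tau$ variables such that, for i.i.d. $b_1,\dots,b_\tau\in[0,1]$ with mean $v$,*
$$\mathbb E\tilde Q(b)=Q(v),\qquad|Q(v)|\le1,\qquad|Q(v)-e^{iTv}|\le\frac{5(T+T^2v)}{(d+1)^2},\qquad\mathbb E|\tilde Q(b)|^2\le e^{8d^2/\tau}.$$
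*The last exponent is read as $0$ if $d=0$.*

*Proof.* **Approximation.** Let $\xi\in[-\pi,\pi]$ have the Fejér–Korovkin density, proportional to $|\sum_{l=0}^dc_le^{il\xi}|^2$ with $c_l=\sin\frac{(l+1)\pi}{d+2}$. This density is an even trigonometric polynomial of degree at most $d$. The identity $c_{l-1}+c_{l+1}=2c_l\cos\frac\pi{d+2}$, with $c_{-1}=c_{d+1}=0$, gives
$$\eta:=\mathbb E(1-\cos\xi)=1-\cos\frac\pi{d+2}\le\frac5{(d+1)^2}.$$

Write $v=v(\theta)=(1-\cos\theta)/2$ and set $Q(v)=\mathbb Ee^{iTv(\theta+\xi)}$. This is an even trigonometric polynomial of degree at most $d$ in $\theta$, hence a polynomial of degree at most $d$ in $v$. Its modulus is at most one on $[0,1]$.

We have $v(\theta+\xi)-v=\alpha+\beta$, where $\alpha=\frac12\cos\theta\,(1-\cos\xi)$ and $\beta=\frac12\sin\theta\sin\xi$. Here $\mathbb E|\alpha|\le\eta/2$, $\mathbb E\beta=0$ and $\mathbb E\beta^2=v(1-v)\mathbb E\sin^2\xi\le2v\eta$. From
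$$|e^{iT(\alpha+\beta)}-1-iT\beta|\le T|\alpha|+T^2\beta^2/2$$
we get $|Q(v)-e^{iTv}|\le\eta(T/2+T^2v)$, as required.

**Unbiased estimation.** Let $U_j(b)$ be the average of $\prod_{l\in I}b_l$ over the $j$-subsets $I\subseteq[\tau]$. Obtain $\tilde Q$ from $Q$ by replacing each $v^j$ with $U_j(b)$. Then $\mathbb E\tilde Q(b)=Q(v)$. Moreover,
$$\tilde Q(b)=\sum_{j=0}^d\frac{Q^{(j)}(v)}{j!}U_j(b-v\mathbf 1),$$
because both sides are symmetric, affine in each $b_l$, and equal on the diagonal. The summands are orthogonal, and $\mathrm{Var}(b_l)\le v(1-v)$. Hence
$$\mathbb E|\tilde Q(b)|^2\le\sum_{j=0}^d\binom\tau j^{-1}|g_j|^2,\qquad\text{where}\quad\sum_jg_j\zeta^j=Q\big(v+\zeta\sqrt{v(1-v)}\big).\tag{4}$$

**Second moment.** We may assume $d\ge1$ and $0<v<1$, since otherwise only $g_0=Q(v)$ can be nonzero. Put $x=2v-1$ and $z=x+\zeta\sqrt{1-x^2}$, and write $z=\cos(\theta_1+i\theta_2)$ with $\theta_1,\theta_2$ real. Expanding gives
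$$|z-x|^2=(\cos\theta_1-x\cosh\theta_2)^2+(1-x^2)\sinh^2\theta_2,$$
so $|\theta_2|\le|\sinh\theta_2|\le|\zeta|$.

A polynomial $p$ of degree at most $d$ that is bounded by one on $[-1,1]$ satisfies $|p(z)|\le e^{d|\theta_2|}$. This is the maximum principle for $u^dp((u+u^{-1})/2)$ on the unit disk. Taking $p(z)=Q((1+z)/2)$ yields $|\sum_jg_j\zeta^j|\le e^{d|\zeta|}$.

Cauchy's estimate on $|\zeta|=j/d$ now gives $|g_j|\le(ed/j)^j$. Since $\binom\tau j\ge(\tau/j)^j$, the sum in (4) is at most
$$1+\sum_{j\ge1}\frac{(e^2d^2/\tau)^j}{j^j}\le e^{e^2d^2/\tau}\le e^{8d^2/\tau}.\qquad∎$$

### A.2 Plane Waves

Fix a smooth real function $\chi$ supported in $[-1,1]$ with $\int\chi^2=1$, and let $\hat\chi(\omega)=(2\pi)^{-1/2}\int\chi(x)e^{i\omega x}dx$. Then $|\hat\chi|^2$ is a probability density with all moments finite. Let $\Omega\in\mathbb R^k$ have independent coordinates with this density.

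**Lemma 7.** *For real $1\le T\le d\le t$, there is a bounded measurable complex function $Z(\omega,\mathbf y)$ of $\omega\in\mathbb R^k$ and $\lfloor t/2\rfloor$ labels with the following properties. For all $s\in\Delta_k$ and all $\omega$, writing $\bar Z(\omega,s)=\mathbb E_sZ(\omega,\mathbf Y)$,*
$$|\bar Z(\omega,s)|\le1,\qquad\mathbb E_s|Z(\omega,\mathbf Y)|^2\le e^{8d^2/t},$$
$$\big(\mathbb E_\Omega|\bar Z(\Omega,s)-e^{iT\langle\Omega,s\rangle}|^2\big)^{1/2}\le C(T/d)^{3/2}.$$

*Proof.* Let $M=\lceil d^{1/10}\rceil$. Cut $\omega$ into layers of unit height: for $j\in[M]$, define $u_j^\pm\in[0,1]^k$ by
$$(u_j^\pm)_y=\min\{1,(\pm\omega_y-j+1)_+\},$$
and put $v_j^\pm=\langle u_j^\pm,s\rangle$. Then
$$\Big|\langle\omega,s\rangle-\sum_{j\le M}(v_j^+-v_j^-)\Big|\le\sum_ys_y(|\omega_y|-M)_+\le M^{-15}\sum_ys_y|\omega_y|^{16}.\tag{5}$$
A coordinate $(u_j^\pm)_y$ is nonzero for at most one sign, and only if $j<|\omega_y|+1$. Therefore
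$$\sum_{j\le M}j^4(v_j^++v_j^-)\le\sum_ys_y(1+|\omega_y|)^5.\tag{6}$$

Set $d_j=\lfloor d/(8j^2)\rfloor$ and $t_j=\lfloor t/(8j^2)\rfloor$. Since $2\sum_jt_j\le t/2$, each pair $(j,\pm)$ can have its own block of $t_j$ labels. On that block, evaluate the polynomial $\tilde Q$ of Lemma 6, with parameters $T,d_j,t_j$, at $b_l=\langle u_j^\pm,Y_l\rangle$. These variables have mean $v_j^\pm$. Conjugate the result for the minus sign, and let $Z$ be the product of the $2M$ factors.

The factors are independent, so $|\bar Z|\le1$. If $d_j\ge1$, then $t_j\ge t/(16j^2)$, and so $d_j^2/t_j\le d^2/(4j^2t)$. These ratios sum to at most $d^2/t$ over all blocks, which gives the second-moment bound.

For numbers of modulus at most one, the difference of two products is at most the sum of the differences of their factors. Lemma 6, the inequality $d_j+1\ge d/(8j^2)$, and (5)–(6) thus give
$$|\bar Z(\omega,s)-e^{iT\langle\omega,s\rangle}|\le\frac{T}{M^{15}}\sum_ys_y|\omega_y|^{16}+\frac{640\,TM^5}{d^2}+\frac{320\,T^2}{d^2}\sum_ys_y(1+|\omega_y|)^5.$$
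Substitute $\omega=\Omega$. By Minkowski's inequality and $\sum_ys_y=1$, both sums over $y$ have $L^2$ norm at most an absolute constant. This is the step that removes the dependence on $k$. The $L^2$ norm of the right side is at most $C(Td^{-3/2}+T^2d^{-2})\le C(T/d)^{3/2}$. ∎

### A.3 Smoothing Kernels

Let $\chi_T(z)=\prod_y\sqrt T\,\chi(Tz_y)$. Then $\rho_T=\chi_T^2$ is a probability density supported in $[-1/T,1/T]^k$.

**Lemma 8.** *For real $1\le T\le d\le t$, there are real functions $\nu_{\mathbf y}\in L^1(\mathbb R^k)$, indexed by $\mathbf y\in\mathcal Y^t$, such that for all $s\in\Delta_k$,*
$$\|\mathbb E_s\nu_{\mathbf Y}-\rho_T(\cdot-s)\|_1\le C(T/d)^{3/2},\qquad\big(\mathbb E_s\|\nu_{\mathbf Y}\|_1^2\big)^{1/2}\le e^{8d^2/t}.$$

*Proof.* The transform $\mathcal Ff(\omega)=(T/2\pi)^{k/2}\int f(z)e^{iT\langle\omega,z\rangle}dz$ is unitary on $L^2(\mathbb R^k)$. It maps the unit vector $\Psi_s=\chi_T(\cdot-s)$ to $e^{iT\langle\omega,s\rangle}\hat\chi^{\otimes k}(\omega)$.

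For a block $\mathbf y'$ of $\lfloor t/2\rfloor$ labels, let $\Phi_{\mathbf y'}=\mathcal F^{-1}\big(Z(\cdot,\mathbf y')\hat\chi^{\otimes k}\big)$, and put $\Theta_s=\mathbb E_s\Phi_{\mathbf Y'}$. By unitarity and Lemma 7,
$$\|\Theta_s\|_2\le1,\qquad\|\Theta_s-\Psi_s\|_2\le C(T/d)^{3/2},\qquad\mathbb E_s\|\Phi_{\mathbf Y'}\|_2^2\le e^{8d^2/t}.$$

Take two disjoint such blocks $\mathbf y',\mathbf y''$ of $\mathbf y$, and define $\nu_{\mathbf y}=\mathrm{Re}\big(\Phi_{\mathbf y'}\overline{\Phi_{\mathbf y''}}\big)$. Independence gives $\mathbb E_s\nu_{\mathbf Y}=|\Theta_s|^2$. By Cauchy–Schwarz,
$$\big\||\Theta_s|^2-\Psi_s^2\big\|_1\le2\|\Theta_s-\Psi_s\|_2,\qquad\|\nu_{\mathbf y}\|_1\le\|\Phi_{\mathbf y'}\|_2\|\Phi_{\mathbf y''}\|_2.$$
The first inequality proves the first claim. The second, with independence, proves the other. ∎

### A.4 Proof of Lemma 2

Let $J=\lfloor\log_2d\rfloor$. For $0\le j\le J$, let $P_jF(s)=\int F(z)\rho_{2^j}(z-s)\,dz$, and put $P_{-1}=0$. These operators commute and do not increase the supremum norm. For $F\in\mathcal L$ and $j\ge0$, the support of the kernel gives $\|F-P_jF\|_\infty\le2^{-j}$.

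Define $G_j=P_{j+1}\cdots P_J(F-P_{j-1}F)$, where an empty product is the identity. Then $P_jG_j=P_j\cdots P_JF-P_{j-1}\cdots P_JF$. Hence, for $F\in\mathcal L$,
$$\sum_{j=0}^JP_jG_j=P_JF,\qquad\|G_j\|_\infty\le2\min\{2^{-j},\|F\|_\infty\}.\tag{7}$$

Put $D_j=d(2^j/d)^{1/6}$, so that $2^j\le D_j\le d$. Let $\nu^{(j)}$ be given by Lemma 8 with $(2^j,D_j)$ in place of $(T,d)$. Set
$$\mathcal DF(\mathbf y)=\sum_{j=0}^J\int G_j(z)\,\nu^{(j)}_{\mathbf y}(z)\,dz,\qquad H(\mathbf y)=2\sum_{j=0}^J2^{-j/2}\|\nu_{\mathbf y}^{(j)}\|_1.$$
The map $\mathcal D$ is linear. Claim (b) follows from (7), since a minimum is at most the geometric mean.

For (a), Lemma 8 and (7) give
$$|\mathbb E_s\mathcal DF(\mathbf Y)-F(s)|\le2^{-J}+C\sum_{j=0}^J2^{-j}\Big(\frac{2^j}{D_j}\Big)^{3/2}=2^{-J}+\frac Cd\sum_{j=0}^J\Big(\frac{2^j}d\Big)^{1/4}\le\frac Cd.$$

For (c), put $\kappa=d^2/t$. Minkowski's inequality and Lemma 8 give
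$$(\mathbb E_sH^2)^{1/2}\le2\sum_{j=0}^J2^{-j/2}\exp\big(8\kappa(2^j/d)^{1/3}\big).$$
The terms with $\kappa(2^j/d)^{1/3}\le1$ sum to at most $C$. Every other term has $2^{-j/2}<\kappa^{3/2}d^{-1/2}$, so those terms sum to at most $C\kappa^{3/2}d^{-1/2}e^{8\kappa}\le Cd^{-1/2}e^{10\kappa}$. ∎

### A.5 Tightness

**Lemma 9.** *Let $1\le D\le t$ be integers and $\gamma=1/(32\sqrt{tD})$. There is a random variable $V$ with $|V|\le1/8$, $\mathbb EV=0$ and $\mathbb P(V=\gamma)\ge3/4$ that has the following property. For $p\in\{1/4,1/2\}$, the laws of $t$ flips of one coin with random bias $p+V$, respectively $p-V$, are within $2^{-D}$ in total variation. They are equal if $D=t$.*

*Proof.* Let $x_0=1/(4D)$, and let $g$ be an odd polynomial of degree at most $D$. Bernstein's inequality states that $|g'(x)|\le D\|g\|_{[-1,1]}/\sqrt{1-x^2}$. Since $g(0)=0$, it gives $|g(x_0)|\le\frac13\|g\|_{[-1,1]}$.

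By the Hahn–Banach and Riesz theorems, there is a signed measure $\pi$ on $[-1,1]$ of norm at most $1/3$ with $\int g\,d\pi=-g(x_0)$ for all such $g$. Since $g$ is odd, we may replace the negative part of $\pi$ by its reflection taken with a positive sign, and so assume $\pi\ge0$.

Let $V_0$ have law proportional to $\delta_{x_0}+\pi$. Its odd moments vanish up to degree $D$, and $\mathbb P(V_0=x_0)\ge3/4$. Set $V=\lambda V_0$ with $\lambda=\frac18\sqrt{D/t}$, so that $\lambda x_0=\gamma$.

Relative to $t$ flips with bias $p$, the two laws have densities
$$\sum_{I\subseteq[t]}\mathbb E[(\pm V)^{|I|}]\prod_{l\in I}\frac{b_l-p}{p(1-p)},\qquad b\in\{0,1\}^t.$$
The terms with $|I|\le D$ agree, which settles the case $D=t$. By orthogonality and $p(1-p)\ge3/16$, the squared $L^2$ distance between the densities is at most
$$4\sum_{j>D}\binom tj\Big(\frac{16\lambda^2}3\Big)^j\le4\sum_{j>D}\Big(\frac{eD}{12j}\Big)^j\le\frac43\,4^{-D}.$$
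Total variation is at most half the $L^2$ distance, and hence at most $2^{-D}$. ∎

*Proof of Theorem 1(ii).* Take $V,\gamma$ from Lemma 9, and fix $\sigma\in\{\pm1\}$. Only classes $1$ and $2$ have positive probability. Pair the groups as follows:

- In the first group of each pair, the input is $V$ and class $1$ has probability $\frac14+\sigma V$.
- In the second group, class $1$ has constant probability $\frac34+\gamma$.
- In an unpaired group, class $1$ has constant probability $\frac12$.

The Bayes errors are $\frac14$, $\frac14-\gamma$ and $\frac12$, for either sign $\sigma$.

Replacing every prediction outside $\{e_1,e_2\}$ by $e_2$ preserves DP and does not increase the error, so we consider only binary predictions. Let $h(V)$ be the probability of predicting $e_1$ in the first group of a pair. Under DP, the second group receives $e_1$ with probability $q=\mathbb Eh(V)$. The two accuracies sum to
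$$\Big(\frac34-\frac q2+2\mathbb E[\sigma Vh(V)]\Big)+\Big(\frac14-\gamma+\frac q2+2\gamma q\Big)=1-\gamma+2\mathbb E[(\sigma V+\gamma)h(V)].$$
The maximum is $1+\mathbb E|\sigma V+\gamma|$, attained in all pairs at once by $h=\mathbf 1\{\sigma V+\gamma>0\}$. An unpaired group always has accuracy $\frac12$. Thus
$$\mathrm{Err}^*=\frac12-\frac{\lfloor m/2\rfloor}m\,\mathbb E|\sigma V+\gamma|.$$

The difference $|V+\gamma|-|V-\gamma|$ is always at least $-2\gamma$, and it equals $2\gamma$ with probability at least $3/4$. Its mean is therefore at least $\gamma$, and the two minimum fair errors differ by at least $\gamma/3$. With $D=t$, the $t$-label laws agree and $\gamma/3=1/(96t)$. ∎

## B Omitted Proofs from Section 4

### B.1 Proof of Theorem 4

The last assertion follows from the definition of $\mathcal E$. By (2), it remains to show for each group, dropping the index $a$, that
$$\mathbb E\sup_{\psi\in[-1,0]^k}\Big|\frac1n\sum_{l=1}^n\mathcal D\phi_\psi(\mathbf Y_l)-\int\phi_\psi\,dr^*\Big|\le C\varepsilon(n).\tag{8}$$
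By Lemma 2(a), the bias is at most $C/d$ uniformly in $\psi$.

For the fluctuation, apply Lemma 2(b) to $\phi_0$ and to $(\phi_\psi-\phi_{\psi'})/2\in\mathcal L$. This gives
$$|\mathcal D\phi_0|\le H,\qquad|\mathcal D\phi_\psi-\mathcal D\phi_{\psi'}|\le\sqrt2\,H\,\|\psi-\psi'\|_\infty^{1/2}.$$
Symmetrize with Rademacher signs and condition on the data. With $H_n^2=\frac1n\sum_lH(\mathbf Y_l)^2$, the resulting process has sub-Gaussian increments at scale $H_n\sqrt{2\|\psi-\psi'\|_\infty/n}$. Its value at $\psi=0$ has $L^2$ norm at most $H_n/\sqrt n$.

In the metric $\|\cdot\|_\infty^{1/2}$, the cube $[-1,0]^k$ is covered by at most $(1+u^{-2})^k$ balls of radius $u$. Dudley's entropy bound and Lemma 2(c) bound the expected fluctuation by
$$\frac{C\,\mathbb EH_n}{\sqrt n}\Big(1+\int_0^1\sqrt{k\log(1+u^{-2})}\,du\Big)\le C\sqrt{\frac kn}\Big(1+d^{-1/2}e^{10d^2/t}\Big).$$

The choice of $d$ in Algorithm 1 lies in $[1,t]$ and gives $e^{10d^2/t}\le e^{10}(n/k)^{1/4}$. Also $(k/n)^{1/4}d^{-1/2}\le\sqrt{k/n}+1/d$. The left side of (8) is therefore at most $C(1/d+\sqrt{k/n})$. Finally,
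$$\frac1d\le\frac1t+\frac{\sqrt{40}}{\sqrt{t\log(en/k)}}.\qquad∎$$

### B.2 Proof of Theorem 5

**Removing the inputs.** We first reduce to randomized procedures that see only independent tuples with laws $\Lambda_t(r_a)$, with the loss evaluated at $\mathbf r$.

Given $\mathbf r$ and an integer $R$, draw $s_{a,1},\dots,s_{a,R}$ independently from $r_a$. Consider the random problem in which $X$ is uniform on $[R]$ in each group and $f^*(x,a)=s_{a,x}$. With probability at least $1-mn^2/R$, no sampled input repeats within a group. Conditionally on any such inputs, the label tuples are independent with laws $\Lambda_t(r_a)$.

Here $r_a^*$ is an empirical measure of $r_a$, so $\mathbb EW_1(r_a^*,r_a)\to0$ as $R\to\infty$. After clipping value estimates to $[0,1]$, both losses are bounded by one. They change by at most $\max_aW_1(r_a^*,r_a)$ when $\mathbf r^*$ is replaced by $\mathbf r$.

Feeding artificial uniform inputs to a given procedure therefore yields a label-only procedure whose risk at $\mathbf r$ is at most the original worst-case risk plus $o(1)$. Each argument below uses finitely many $\mathbf r$, so letting $R\to\infty$ transfers its lower bound.

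**Part (i), the terms involving $t$.** Let $N=mn$, $K=\lfloor k/2\rfloor$ and $D=\min\{t,\lceil\log_2(4N/K)\rceil\}$. Take $V,\gamma$ from Lemma 9. For $\sigma\in\{\pm1\}^K$, give every group the law of
$$S=(\tfrac12+\sigma_bV)e_{2b-1}+(\tfrac12-\sigma_bV)e_{2b},$$
where the block $b$ is uniform on $[K]$ and independent of $V$. Flipping one coordinate of $\sigma$ changes the law of the whole sample by at most $1/4$ in total variation: the change is zero if $D=t$, and at most $N2^{-D}/K$ otherwise.

The groups are identical, so $\mathrm{Err}^*$ is the Bayes error. The regret of $q$ is then the minimum of $\mathbb E[\max_yS_y-\langle S,\hat Y\rangle]$ over couplings with $\hat Y\sim q$.

Let $y_b(\sigma)$ be $2b-1$ if $\sigma_b=1$, and $2b$ otherwise. The event that the block is $b$ and $V=\gamma$ has probability at least $3/(4K)$. On this event, every prediction other than $y_b(\sigma)$ loses at least $2\gamma$. Setting $I=\{y:\hat q_y>2/(3K)\}$, we obtain
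$$\mathrm{Reg}(\hat q,\dots,\hat q)\ge2\gamma\sum_b\Big(\frac3{4K}-\hat q_{y_b(\sigma)}\Big)_+\ge\frac\gamma{6K}\,\#\{b:y_b(\sigma)\notin I\}.$$

Draw $\sigma$ uniformly, and let $\alpha_b=\mathbb P(y_b(\sigma)\in I)$ and $\beta_b=\mathbb P(y_b(-\sigma)\in I)$. Flipping $\sigma_b$ shows that $\alpha_b\le\beta_b+1/4$. Moreover, $\sum_b(\alpha_b+\beta_b)\le\mathbb E|I|\le3K/2$. Hence $\sum_b\alpha_b\le7K/8$, and the expected regret is at least
$$\frac\gamma{48}\ge c\Big(\frac1t+\frac1{\sqrt{t\log(eN/k)}}\Big).$$

**Part (i), the remaining term.** Let all groups be noiseless with the same class distribution $p$, where
$$p_{2b-1}=\frac{1+\sigma_b\eta}{2K},\qquad p_{2b}=\frac{1-\sigma_b\eta}{2K},\qquad\eta=\frac14\sqrt{K/N}.$$
The data amount to $N$ draws from $p$, and the regret is $\frac12\|p-\hat q\|_1$.

Flipping one sign gives Kullback–Leibler divergence $\frac NK\eta\log\frac{1+\eta}{1-\eta}\le\frac3{16}$ between the sample laws. By Pinsker's inequality, their total variation distance is less than $1/3$. For uniform $\sigma$, the sign of $\hat q_{2b-1}-\hat q_{2b}$ thus differs from $\sigma_b$ with probability at least $1/3$. Each such block contributes at least $\eta/(2K)$ to the regret. The expected regret is at least $\eta/6\ge c\sqrt{k/N}$. Together with the previous bound, this proves (i).

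**Part (ii).** Use the two problems from the proof of Theorem 1(ii), now with $D=\min\{t,\lceil\log_2(4n)\rceil\}$. Their label samples are within $1/4$ in total variation, and their values differ by at least $\gamma/3$. Le Cam's two-point bound gives risk at least $c\gamma$, which accounts for the first two terms.

For the third term, take two noiseless groups. The second always has class $1$. The first has class $1$ with probability $(1\pm\eta)/2$ and class $2$ otherwise, where $\eta=1/(4\sqrt n)$. The minimum fair errors are $(1\mp\eta)/4$. The preceding divergence computation with $K=1$ and $N=n$ shows that the samples are within $1/3$ in total variation. The two-point bound gives risk at least $c/\sqrt n$. ∎
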